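# QUOTIENT-BLIND DECODING: SHARP MINIMAX GAPS UNDER BOUNDED REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How nearly can a truncation decoder ignore the splitting of probability mass if it is not told which atoms share an outcome? Exact invariance is known to force full sampling, and sharp gaps are known for three particular rules. We optimize the worst-case total-variation (TV) gap over all such decoders, allowing randomness and memory but no lookahead. Each outcome splits into at most $m$ atoms, and the decoder must discard atoms lighter than $\lambda$ times the last atom of the $\rho$-nucleus.

If $m\lambda^2>1$, no decoder improves on nucleus sampling at any horizon. If $\rho\in(1/2,1)$ is fixed and $K=\log(1/\lambda)/\log m\to\infty$, the optimal one-step gap is $(1-\rho+o(1))/K$, and the optimal gap at horizon $\xi K^2$ tends to $2\Phi(\sqrt\xi\arccos\sqrt\rho)-1$, where $\Phi$ is the standard normal distribution function. These results place no bound on the vocabulary.

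The Min-p support requirement behaves differently. Its optimal one-step gap is one on unbounded vocabularies. On at most $n$ atoms, with $m$ and $a\ge1$ fixed and $\lambda=n^{-1/a}$, the gap tends to $\tanh((a-1)\log m/4)$.

## 1 INTRODUCTION

Splitting an outcome into lighter atoms can change how often a truncation decoder emits it. Anonymous (2027) determined the worst case for the standard rules. For nucleus sampling, or Top-p (Holtzman et al., 2020), the one-step gap is $\gamma_\rho=\min\{1,(1-\rho)/\rho\}$ and the horizon-$H$ gap is $1-(1-\gamma_\rho)^H$. For Top-k and Min-p (Nguyen et al., 2025), the gap is one. That paper removes the gap when the outcome quotient is supplied. It also shows that, without the quotient, only full sampling is exactly invariant.

These results leave open whether a better rule could truncate and still be nearly invariant. We study this question for bounded splitting. The virtual-refinement experiments of that paper are of this kind, with two to eight children per token.

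**A decoder confined to the nucleus cannot beat Top-p, but a decoder allowed a band below the nucleus can.** Measure the band by the number $K$ of equal $m$-way splits needed to cross it. For $\rho>1/2$ and large $K$, the best one-step gap has order $1/K$, while the best path gap stays small for all $H=o(K^2)$. We find the leading constant in the first statement and the entire limiting curve in the second.

The upper bounds rest on a coupling that turns every $m$-way refinement, however uneven, into a pointwise score change of at most $\log m$. We then construct two selection rules with optimal sensitivity to such changes. The lower bounds use a ladder of alternating splits and merges, which also defeats decoders with memory.

## 2 ADMISSIBLE DECODERS AND THE MINIMAX GAP

A *law* is a strictly positive probability vector on a finite subset of $\mathbb N$. For $m\ge2$, an *$m$-refinement* of a parent law $p$ is a law $r$ with a map $\pi$ such that $\pi_\#r=p$ and every fiber has at most $m$ atoms. For $0<\rho<1$, the last atom of the nucleus has mass

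$$\theta_\rho(r)=\max\{x:\ r(\{i:r_i\ge x\})\ge\rho\}.$$

Put $\theta_0(r)=\max_i r_i$. A *rule* $D$ maps each law to a distribution on its atoms. For $0<\lambda\le1$, it is *$(\rho,\lambda)$-admissible* if

$$D(r)_i=0\quad\text{whenever}\quad r_i<\lambda\,\theta_\rho(r). \tag{1}$$

The surviving atoms may be weighted arbitrarily. At $\lambda=1$, condition (1) permits the nucleus and atoms tied with its boundary. At $\rho=0$, it permits the Min-p set.

An *instance* assigns a law $p_h$ and an $m$-refinement $(r_h,\pi_h)$ to each parent history $h$ of length less than $H$. In the reference run, the decoder receives $p_h$ and emits the next parent. In the refined run, it receives $r_h$ and its output is mapped through $\pi_h$. Let $P_H,Q_H$ be the resulting parent-path laws.

An *admissible decoder* never emits an atom forbidden by (1). It may use private randomness and the entire past, including past quotient maps. It sees neither the current map nor future laws. Define

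$$\Delta_H(\rho,\lambda,m)=\inf_{\text{admissible decoders}}\ \sup_{\text{instances}}\mathrm{TV}(P_H,Q_H),\qquad K=\frac{\log(1/\lambda)}{\log m}.$$

Alphabet sizes are unrestricted unless stated otherwise.

**Memory reduces to two rules.** Suppose an instance has been fixed before history $h$. In each run, average over the decoder's memory conditional on $h$. This gives admissible rules $D_h$ for the reference run and $D'_h$ for the refined run. If $h$ has probability zero in a run, use any admissible rule there. Neither rule depends on the choice made at $h$. We can therefore build hard instances by induction on time, provided each step works against an arbitrary *pair* of admissible rules.

## 3 SHARP GAPS, EVEN FOR THE BEST DECODER

### 3.1 When is nucleus sampling already optimal?

**Theorem 3.1 (No improvement with a narrow band).** *If $0<\rho<1$ and $m\lambda^2>1$, then for every $H\ge1$,*

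$$\Delta_H(\rho,\lambda,m)=1-(1-\gamma_\rho)^H.$$

*Proof idea.* Place a tail just below the cutoff. Then split the nucleus atoms that the decoder favors most, so that they fall below the cutoff set by that tail. Details are in Section A.1. □

In particular, binary splitting already forces the Top-p gap on every decoder supported in the nucleus.

### 3.2 A wide band permits a quadratic horizon

**Theorem 3.2 (Sharp one-step and path limits).** *Fix $1/2<\rho<1$. For $\lambda<\eta\le1-1/(2\rho)$, put $\kappa=(1-\eta)\rho$ and $\delta=\log m/\log(\eta/\lambda)$. Then*

$$\frac{1-\rho}{\lfloor K\rfloor+1}\le\Delta_1\le(1-\kappa)\delta,\qquad \Delta_H\le\delta\sqrt H\arccos\sqrt\kappa. \tag{2}$$

*As $K\to\infty$, with $m$ allowed to vary, $K\Delta_1\to1-\rho$. If also $H/K^2\to\xi\in(0,\infty)$, then*

$$\Delta_H\longrightarrow2\Phi\big(\sqrt\xi\,\arccos\sqrt\rho\big)-1. \tag{3}$$

*Memoryless decoders suffice for all the upper bounds.*

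*Key argument.* A group of mass $1-\rho$ can be moved from a uniform law to below the cutoff by about $K$ splits and merges. Its output probability $x$ must fall from at least $1-\rho$ to zero. Some move therefore changes $x$ by about $(1-\rho)/K$ or more, and some move changes $\arcsin\sqrt x$ by about $(\arccos\sqrt\rho)/K$ or more. Repeating the second move produces a Gaussian testing problem. Section 4 constructs matching decoders, and Sections A and B give the proofs. □

For example, take $\rho=.9$, $m=2$ and $\lambda=10^{-3}$. With $\eta=.04$, (2) gives $.010\le\Delta_1\le.026$, whereas Top-p has gap $1/9$. For the same $\rho$ and $H\sim K^2\to\infty$, the optimal path gap tends to about $.25$, while that of Top-p tends to one.

The two optima call for different rules.

**Corollary 3.3 (One-step optimality destroys path optimality).** *Fix $1/2<\rho<1$ and let $K\to\infty$. Suppose a family of memoryless admissible decoders has worst-case one-step gap $(1-\rho+o(1))/K$. If $H/K^2\to\xi\in(0,\infty)$, its worst-case horizon-$H$ gap tends to one.*

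### 3.3 Under the Min-p requirement, vocabulary size matters

Let $\Delta_1^{(n)}$ be the one-step minimax gap when parent and child alphabets each have at most $n$ atoms.

**Theorem 3.4 (Sharp Min-p limits).** *For all $\lambda\in(0,1]$ and $m\ge2$, $\Delta_1(0,\lambda,m)=1$. For fixed $m\ge2$ and $a\ge1$,*

$$\lim_{n\to\infty}\Delta_1^{(n)}(0,n^{-1/a},m)=\tanh\frac{(a-1)\log m}{4}.$$

*This value is approached by sampling from the Min-p set proportionally to $r_i^{a'}$, with $a'\downarrow a$.*

Thus temperature sampling inside the Min-p set is asymptotically minimax in this regime. The same lower-bound construction settles the order of the gap for small nuclei.

**Proposition 3.5 (Small nuclei).** *For fixed $0<\rho\le1/2$, as $K\to\infty$,*

$$\tfrac14\log(1/\rho)\le\liminf K\Delta_1\le\limsup K\Delta_1\le2\log(1+1/\rho).$$

Both statements are proved in Section C.

## 4 SLICE-RAMP DECODING: ONE COUPLING, TWO OPTIMAL RULES

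Even a binary split can make a child arbitrarily lighter than its parent, so log mass is an unstable score. An auxiliary uniform variable repairs this.

Fix $0<\rho<1$ and $\lambda<\eta<1$. Put $\kappa=(1-\eta)\rho$, $\ell=\log(\eta/\lambda)$ and $\delta=(\log m)/\ell$. The *slice space* of $r$ consists of pairs $(i,u)$, with $0<u<1$ and probability measure $r_i\,du$. Its score is

$$f_r(i,u)=\ell^{-1}\log(r_iu).$$

For a real random variable $f$ on an atomless probability space, let

$$q(f)=\max\{x:\Pr(f\ge x)\ge\kappa\}.$$

A *selector* assigns to $f$ a probability density $\varphi[f]$ that depends only on the value of $f$ and on its distribution. It defines the rule

$$D(r)_i=r_i\int_0^1\varphi[f_r](i,u)\,du.$$

**Lemma 4.1 (Slice coupling).**

*(a) If $\varphi[f]$ always vanishes on $\{f<q(f)-1\}$, then $D$ is admissible.*

*(b) For every $m$-refinement $(r,\pi)$ of $p$, there is a score $f'$ on the slice space of $p$ such that $0\le f_p-f'\le\delta$ and $\pi_\#D(r)$ is the parent marginal of $\varphi[f']$.*

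*Proof.* Write $\theta=\theta_\rho(r)$. The event $\{r_i\ge\theta,\ u\ge\eta\}$ has probability at least $\kappa$. Hence $q(f_r)-1\ge\ell^{-1}\log(\lambda\theta)$, which proves (a).

For (b), put $w_c=r_c/p_y$ on the fiber of $y$. Conditional on that fiber, $r_cu/p_y$ has distribution function

$$F_y(x)=\sum_{c:\,\pi(c)=y}\min\{w_c,x\},\qquad 0\le x\le1.$$

Since $x\le F_y(x)\le mx$, its quantile function satisfies $u/m\le F_y^{-1}(u)\le u$. Define $f'(y,u)=\ell^{-1}\log(p_yF_y^{-1}(u))$. This score satisfies the required bounds, and $(y,f')$ has the same joint distribution as $(\pi(c),f_r)$. □

Our selectors are ramps that become flat at the quantile $q(f)$. For bounded $X\ge0$, define

$$N_1(X)=\mathbb EX,\qquad N_2(X)=\|X\|_2\frac{\sin\alpha}{\alpha},\quad\text{where }\alpha=\arccos\frac{\mathbb EX}{\|X\|_2}.$$

We set $N_2(X)=\mathbb EX$ for constant $X$. On the indicator of an event of probability $\kappa$, these homogeneous functionals take the values

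$$c_1=\kappa,\qquad c_2=\frac{\sqrt{\kappa(1-\kappa)}}{\arccos\sqrt\kappa}.$$

For $j\in\{1,2\}$, choose the foot $\sigma$ of the ramp so that $N_j(W)=c_j$, where

$$W=\big(\min\{f,q(f)\}-\sigma\big)_+,\qquad\text{and set}\qquad\varphi_j[f]=\frac{W^j}{\mathbb EW^j}. \tag{4}$$

**Proposition 4.2 (Ramp sensitivity).** *Let $1/2\le\kappa<1$. For each $j$, the foot exists, is unique, and lies in $[q(f)-1,q(f))$. If $0\le f-f'\le\delta$, the two ramps differ pointwise by at most $\delta$, and*

$$\tfrac12\big\|\varphi_1[f]-\varphi_1[f']\big\|_1\le(1-\kappa)\delta,\qquad \Big\|\sqrt{\varphi_2[f]}-\sqrt{\varphi_2[f']}\Big\|_2\le\delta\arccos\sqrt\kappa.$$

*Proof idea.* The flat part moves rigidly, so at most $1-\kappa$ of the mass moves relative to it. The functional $N_2$ makes $\sqrt{\varphi_2}$ the image of a fixed multiple of the centered ramp under the exponential map of the unit sphere. That map does not expand distances. See Section B.1. □

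For these rules, $D(r)_i/r_i$ is a nondecreasing function of $r_i$. Each output is therefore a mixture of ordinary threshold truncations of $r$. The randomness of the threshold is needed: a memoryless rule that conditions on a single set $\{i:r_i\ge x(r)\}$ has gap at least $1-\rho$ whenever it is admissible (Section A.2).

## 5 RELATED WORK AND SCOPE

**Closest results.** The refinement model, the gaps of the three standard rules, and the upper bound in Theorem 3.1 are due to Anonymous (2027). That paper traces its exact impossibility theorem to Bartels (2004). We add the optimization over decoders. Song & Shah (2026) certify the fixed nucleus rule under uncertain weights, and Khanbayov & Kurban (2026) compare given truncation rules along paths.

Epasto et al. (2020) study selection among $d$ scores within additive error $\beta$ of the maximum. They show that the optimal $\ell_\infty$-to-$\ell_1$ Lipschitz constant is $\Theta((\log d)/\beta)$. Theorem 3.4 is a refinement analogue with an exact limit. Its upper bound uses their power mechanism, a form of the exponential mechanism (McSherry & Talwar, 2007), and the bounded-range observation of Durfee & Rogers (2019). Proposition 4.2 anchors the error at a quantile and has no dependence on dimension. Goldberg et al. (2026) study a related tradeoff between smoothness and regret in lotteries.

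**Borrowed tools.** The auxiliary height comes from slice sampling (Neal, 2003), and the bounds on $F_y$ are classical majorization inequalities. Linear and squared ramps occur in sparsemax and entmax (Martins & Astudillo, 2016; Peters et al., 2019). The quantile cap and the normalization $N_2$ are what give our constants. The ladder is a hybrid argument. Gaussian limits for many weak observations are standard in statistics and in privacy composition (Dong et al., 2022).

**Limitations.** All gaps are worst-case, and we impose no equal-support condition on the two runs. A wide band admits tokens that Top-p would remove, and we make no claim about generation quality. Lookahead is excluded. For $\rho\le1/2$, Proposition 3.5 gives the one-step order but not its constant.

## 6 CONCLUSION

Under bounded splitting, the support requirement determines how much representation dependence is unavoidable. A narrow band below the nucleus leaves Top-p optimal. For $\rho>1/2$, a band of $K$ splits postpones path separation to horizons of order $K^2$, and (3) gives the best possible limiting curve. Under the Min-p requirement, no fixed band helps once the vocabulary is unrestricted.

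## REFERENCES

Anonymous. Quotient-first decoding: Sharp truncation gaps without support loss. Under review at *ICLR*, 2027.

F. Bartels. *On Generalised Coinduction and Probabilistic Specification Formats*. PhD thesis, Vrije Universiteit Amsterdam, 2004.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 84(1), 2022.

D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*, 2019.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020. arXiv:2010.11450.

A. Goldberg, G. Fanti, and N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. The curious case of neural text degeneration. *ICLR*, 2020.

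R. Khanbayov and H. Kurban. Truncation samplers are nested: Comparing decoding rules is a measurement problem. arXiv:2610.15570, 2026.

A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. Neal. Slice sampling. *Annals of Statistics*, 31(3), 2003.

M. Nguyen et al. Turning up the heat: Min-p sampling for creative and coherent LLM outputs. *ICLR*, 2025.

B. Peters, V. Niculae, and A. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.

Y. Song and D. T. Shah. Sharp nucleus probability bounds: Algorithms, hardness, and certified LLM sampling. arXiv:2612.18824, 2026.

## A PROOFS OF THE NUCLEUS LOWER BOUNDS

Throughout this section, $D$ and $D'$ are the reference and refined rules at the current history.

### A.1 A narrow band

*Proof of Theorem 3.1.* Let $p$ have $N$ atoms of mass $\rho/N$. Divide the remaining mass into equal atoms of mass $x$, where

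$$\frac{\rho}{Nm\lambda}<x<\frac{\lambda\rho}{N}.$$

This is possible for large $N$ because $m\lambda^2>1$. Admissibility confines $D(p)$ to the $N$ heavy atoms. Let $A$ contain the $\lfloor\gamma_\rho N\rfloor$ of them that are most likely under $D(p)$. Then $D(p)(A)\ge\gamma_\rho-1/N$ and $p(A)\le1-\rho$.

Split each atom of $A$ equally into $m$ children to obtain $r$. The unsplit atoms have total mass at least $\rho$, and each has mass at least $x$. Thus $\theta_\rho(r)\ge x$. Every new child has mass $\rho/(Nm)<\lambda x$ and is forbidden.

Make this choice at every history. The refined run never enters the current set $A$. The reference run does so at least once with probability at least $1-(1-\gamma_\rho+1/N)^H$. Let $N\to\infty$.

For completeness, we recall the upper bound of Anonymous (2027). Top-p is admissible. Its two runs retain submeasures of $p$ with masses $z\le z'$, both at least $\rho$. Their overlap is at least $z+z'-1$, so their normalizations differ in TV by at most $\min\{1,(1-z)/z'\}\le\gamma_\rho$. Stepwise maximal coupling gives the path bound. □

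### A.2 Alternating splits and merges

Call two numbers a *rung* if, in some order, they equal $D(p)(A)$ and $\pi_\#D'(r)(A)$ for a law $p$, an $m$-refinement $(r,\pi)$, and an event $A$. A *ladder of length $J$ from $\tau$* is a sequence $a_0,\dots,a_J$ with $a_0\ge\tau$ and $a_J=0$ whose consecutive pairs are rungs.

**Lemma A.1 (Ladder).** *Let $0<\rho<1$ and $J=\lfloor K\rfloor+1$. For every rational $\tau\in(0,1-\rho]$, any two admissible rules have a ladder of length $J$ from $\tau$.*

*Proof.* Choose $N$ so that $\tau N$ is an integer and $m^J$ divides $(1-\tau)N$. Let $r^0$ be uniform on $N$ atoms. Let $A_0$ contain the $\tau N$ atoms most likely under $D(r^0)$.

For even $j$, obtain $r^{j+1}$ by splitting every atom of $A_j$ into $m$ equal children, and let $A_{j+1}$ be the set of these children. For odd $j$, merge the atoms outside $A_j$ in groups of $m$, and keep $A_{j+1}=A_j$.

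Each odd-indexed law is an $m$-refinement of its neighbors, and the marked sets correspond under the quotient maps. Put $a_j=D(r^j)(A_j)$ for even $j$ and $a_j=D'(r^j)(A_j)$ for odd $j$. Consecutive values are then rungs, and $a_0\ge\tau$.

In $r^j$, the unmarked atoms are equal and have total mass $1-\tau\ge\rho$. Each marked atom is lighter by the factor $m^{-j}$. Since $m^{-J}<\lambda$, admissibility gives $a_J=0$. □

Some rung has difference at least $\tau/J$. Letting $\tau\uparrow1-\rho$ proves the lower bound in (2). If $D=D'$ conditions on a threshold set, every $a_j$ belongs to $\{0,\tau\}$. This proves the last claim of Section 4.

### A.3 Accumulation along paths

For distributions $P,Q$, put $M=(P+Q)/2$ and define $d\in[-1,1]$ by $P=(1+d)M$ and $Q=(1-d)M$. Write $\nu_k=\mathbb E_M|d|^k$.

**Lemma A.2 (Gaussian accumulation).** *Consider a sequence of pairs of finite processes. Given the past, an observation at step $t$ has law $P^t$ in the first process and $Q^t$ in the second. Suppose that, uniformly over paths,*

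$$\sum_t\nu_{2,t}\to V\in(0,\infty),\qquad\sum_t\nu_{3,t}\to0.$$

*Then the TV distance between the processes has lower limit at least $2\Phi(\sqrt V)-1$. If the processes consist only of these observations, it converges to this value.*

*Proof.* We use the martingale central limit theorem in the following form (Hall & Heyde, 1980, Section 3.2). If the conditional variances in a martingale difference array sum to a constant $V$ in the limit, and the conditional third absolute moments sum to zero in the limit, both in probability, then the row sums converge in law to $\mathcal N(0,V)$.

Let $d_t$ be the value of $d$ at observation $t$, and put $S=\sum_td_t$. In the two processes, $d_t$ has conditional mean $\pm\nu_{2,t}$, second moment $\nu_{2,t}+O(\nu_{3,t})$, and third absolute moment at most $2\nu_{3,t}$. Also $\nu_{2,t}^2\le\nu_{4,t}\le\nu_{3,t}$. Hence $S$ converges in law to $\mathcal N(\pm V,V)$. The event $\{S>0\}$ gives the lower bound.

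In the second case, the log likelihood ratio is

$$\Lambda=\sum_t\log\frac{1+d_t}{1-d_t}.$$

In both processes $\sum_t|d_t|^3\to0$ in probability, so $\Lambda-2S\to0$ in probability. TV is the difference between the two probabilities of $\{\Lambda>0\}$, which gives the limit. □

**Lemma A.3 (From ladders to paths).** *Fix $\tau\in(0,1)$, and let $J\to\infty$ with $H/J^2\to\xi\in(0,\infty)$. Suppose that, at every history of every instance, a decoder's two rules have a ladder of length $J$ from $\tau$. Then its worst-case path gap has lower limit at least $2\Phi(\sqrt\xi\arcsin\sqrt\tau)-1$.*

*Proof.* Put $\omega=\arcsin\sqrt\tau$, fix $0<b<\omega$, and let $\varepsilon=(\omega-b)/J$. Clip the angles $\arcsin\sqrt{a_j}$ to $[b,\omega]$. They run from $\omega$ to $b$, so one step drops by at least $\varepsilon$. Thus there are $j$ and $\beta\in[b,\omega-\varepsilon]$ with

$$a_{j+1}\le\sin^2\beta<\sin^2(\beta+\varepsilon)\le a_j.$$

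At the current history, use the law, refinement and event $A$ of this rung.

Consider the affine map that sends the two outer numbers to the two inner numbers. Its slope lies in $(0,1]$. It does not decrease $a_{j+1}$ and does not increase $a_j$, so it maps $[0,1]$ into itself. It therefore describes a random binary channel. Pass the indicator of $A$ through this channel, using fresh randomness.

Given the parent history and the earlier bits, the resulting bit has success probabilities $\sin^2\beta$ and $\sin^2(\beta+\varepsilon)$ in the two runs, in some order. Uniformly in $\beta$, this pair has $\nu_3=O(\varepsilon^3)$ and

$$\nu_2=\frac{\sin^2(2\beta+\varepsilon)\sin^2\varepsilon}{1-\cos^2(2\beta+\varepsilon)\cos^2\varepsilon}=(1+o(1))\varepsilon^2.$$

The bits are generated from the parent path by the same kernel in both runs, so adjoining them does not change TV. Apply Lemma A.2 with $V=\xi(\omega-b)^2$, and let $b\downarrow0$. □

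Lemmas A.1 and A.3 apply to every sequence of admissible decoders. Letting $\tau\uparrow1-\rho$ proves the lower bound in (3), since $\arcsin\sqrt{1-\rho}=\arccos\sqrt\rho$.

*Proof of Corollary 3.3.* Fix $x\in(0,1)$. Use Lemma A.1 with $D'=D$ and $\tau\ge(1-x/2)(1-\rho)$. Every rung has difference at most $(1-\rho+o(1))/K$. At $j=\lfloor(1-x)J\rfloor$, we therefore have $a_j\ge x(1-\rho)/3$ for large $K$.

The remaining ladder has length $(x+o(1))K$. By Lemma A.3, the path gap has lower limit at least

$$2\Phi\Big(\frac{\sqrt\xi}{x}\arcsin\sqrt{x(1-\rho)/3}\Big)-1.$$

This tends to one as $x\downarrow0$. □

## B RAMP SELECTORS AND THE MATCHING UPPER BOUNDS

### B.1 Monotonicity and sensitivity

**Lemma B.1 (Monotone normalization).** *For bounded $0\le X\le X'$ and $j\in\{1,2\}$,*

$$N_j(X')-N_j(X)\ge\tfrac13\,\mathbb E(X'-X).$$

*Proof.* Only $j=2$ needs an argument. Move linearly from $X$ to $X'$, and let $\mu$ and $s$ be the current mean and standard deviation. The variance is a nonnegative quadratic along this segment. If it vanishes identically, then $N_2=\mu$ and the claim holds. Otherwise it vanishes at no more than one point.

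Where $s>0$, we have $N_2=s/\alpha$ and $\alpha=\arctan(s/\mu)\in(0,\pi/2)$. Differentiation gives

$$\alpha^2\dot N_2=(\alpha-\sin\alpha\cos\alpha)\,\dot s+\sin^2\alpha\,\dot\mu.$$

The moving variable and its derivative are nonnegative, so their covariance $s\dot s$ is at least $-\mu\dot\mu$. Thus $\dot s\ge-\dot\mu\cot\alpha$. The coefficient of $\dot s$ is nonnegative, and hence

$$\alpha^2\dot N_2\ge(1-\alpha\cot\alpha)\,\dot\mu\ge\alpha^2\dot\mu/3.$$

Integrate, using continuity of $N_2$ at the possible exceptional point. □

*Proof of Proposition 4.2: the foot.* Write $q=q(f)$. As $\sigma$ decreases from $q$, the mean of $W$ increases from zero at rate at least $\kappa$. By Lemma B.1, the continuous quantity $N_j(W)$ increases strictly and without bound. This gives a unique foot $\sigma<q$.

Choose $B\subseteq\{f\ge q\}$ of probability $\kappa$. Since $W\ge(q-\sigma)\mathbf 1_B$, monotonicity and homogeneity give $c_j\ge(q-\sigma)c_j$. Hence $\sigma\ge q-1$ and $0\le W\le1$.

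The quantile $q$ is nondecreasing in $f$ and commutes with adding constants. By Lemma B.1, so does $\sigma$, and therefore so does

$$g=\sigma+W=\max\{\sigma,\min\{f,q\}\}.$$

If $0\le f-f'\le\delta$, both $g-g'$ and $\sigma-\sigma'$ consequently lie in $[0,\delta]$. In particular, $|W-W'|\le\delta$. □

*Proof of Proposition 4.2: the constants.* Put $Z=g-g'$ and interpolate by $f_s=f'+s(f-f')$, for $0\le s\le1$. By the preceding paragraph, $q_s$ and each value of $g_s$ are nondecreasing and $\delta$-Lipschitz in $s$.

We have $g_s\le q_s$, with equality on $\{f_s\ge q_s\}$. At an interior value of $s$ where equality holds, their derivatives agree if both exist. By Fubini's theorem, for almost every $s$, the variable $\dot g_s\in[0,\delta]$ is thus constant on an event of probability at least $\kappa$.

Every level set $\{\dot g_s>x\}$ then has probability $b\ge\kappa$ or $b\le1-\kappa$. Since $\kappa\ge1/2$, it follows that $b(1-b)\le\kappa(1-\kappa)$. The centered indicator of such a set has $L^1$ norm $2b(1-b)$ and $L^2$ norm $\sqrt{b(1-b)}$. Center the identity

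$$Z=\int_0^1\!\!\int_0^\delta\mathbf 1\{\dot g_s>x\}\,dx\,ds$$

and apply Minkowski's inequality. This yields

$$\|Z-\mathbb EZ\|_1\le2\kappa(1-\kappa)\delta,\qquad\|Z-\mathbb EZ\|_2\le\sqrt{\kappa(1-\kappa)}\,\delta. \tag{5}$$

For $j=1$, both ramps have mean $\kappa$. Hence $\varphi_1[f]-\varphi_1[f']=(Z-\mathbb EZ)/\kappa$, and the first bound follows.

For $j=2$, put $v=(g-\mathbb Eg)/c_2=(W-\mathbb EW)/c_2$. The condition $N_2(W)=c_2$ gives $\|v\|_2=\alpha$, and so

$$\sqrt{\varphi_2[f]}=\frac{W}{\|W\|_2}=\cos\|v\|_2+\frac{\sin\|v\|_2}{\|v\|_2}\,v.$$

As a map of the mean-zero variable $v$, the right side is 1-Lipschitz in $L^2$. Indeed, its differential preserves length in the radial direction, multiplies orthogonal directions by $\sin\|v\|_2/\|v\|_2$, and keeps the two images orthogonal. By (5), the required distance is at most

$$\|v-v'\|_2\le\frac{\sqrt{\kappa(1-\kappa)}}{c_2}\,\delta=\delta\arccos\sqrt\kappa.\qquad\square$$

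### B.2 One-step and path bounds

*Proof of Theorem 3.2: finite bounds.* The assumption on $\eta$ gives $\kappa\ge1/2$. By Lemma 4.1 and Proposition 4.2, both selectors define admissible rules. Taking marginals contracts TV, so $\varphi_1$ gives $\Delta_1\le(1-\kappa)\delta$.

For fixed $\eta$, we have $K\delta\to1$ as $K\to\infty$, uniformly in $m\ge2$. Letting $\eta\downarrow0$ and using Section A.2 proves $K\Delta_1\to1-\rho$.

Put $\varepsilon=\delta\arccos\sqrt\kappa$. The remaining bound in (2) is trivial if $\varepsilon\ge1$. Otherwise, the rule from $\varphi_2$ has affinity $\sum_y\sqrt{P_yQ_y}\ge1-\varepsilon^2/2$ at every history. By induction, its path affinity is at least $(1-\varepsilon^2/2)^H$. Therefore

$$\mathrm{TV}(P_H,Q_H)\le\sqrt{1-(1-\varepsilon^2/2)^{2H}}\le\varepsilon\sqrt H.\qquad\square$$

*Proof of Theorem 3.2: the upper bound in (3).* We round the foot of the ramp to control third moments. Fix $\eta$ and $0<b<1/2$, and define

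$$\chi(x)=\frac{x^2}{x+b},\qquad\psi=\sqrt{\varphi_2[f]},\qquad z=\frac{\chi(\psi)}{\|\chi(\psi)\|_2}.$$

The selector $z^2$ has the same support as $\varphi_2$, so its rule is admissible. Below, primes refer to the coupled score of Lemma 4.1, and $C$ denotes constants depending only on $\kappa$ and $b$.

On $[0,\infty)$, we have $x-b\le\chi(x)\le x$ and $0\le d\chi/dx\le\min\{1,2x/b\}$. In particular, $1-b\le\|\chi(\psi)\|_2\le1$. Projection onto the ball of radius $1-b$ is nonexpansive, so

$$\|z-z'\|_2\le\varepsilon_b:=\frac{\delta\arccos\sqrt\kappa}{1-b}. \tag{6}$$

We also need a pointwise estimate. From $W\le1$, $\|W\|_2\ge c_2$ and $|W-W'|\le\delta$, we obtain $\psi,\psi'\le C$ and $|\psi-\psi'|\le C\delta$. Put $U=\max\{\psi,\psi'\}$. Then $|\chi(\psi)-\chi(\psi')|\le C\delta U$, and the two normalizing constants differ by at most $C\delta$. Thus $|z-z'|\le C\delta U$, while $z+z'\ge\chi(U)\ge U^2/C$. Since $U\le C$,

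$$|z-z'|^3\le C\delta^3(z+z'). \tag{7}$$

At each history, reveal the whole point $(y,u)$ of the parent slice space, drawn with density $z^2$ in the first process and $z'^2$ in the second. By Lemma 4.1, the parent paths have laws $P_H$ and $Q_H$. With $0/0=0$, bounds (6) and (7) give

$$\nu_2=\mathbb E\frac{(z^2-z'^2)^2}{2(z^2+z'^2)}\le\varepsilon_b^2,\qquad \nu_3=\mathbb E\frac{|z^2-z'^2|^3}{2(z^2+z'^2)^2}\le2\,\mathbb E\frac{|z-z'|^3}{z+z'}\le C\delta^3.$$

After each step, also reveal a fresh coin. Its success probability is $(1+e)/2$ in the first process and $(1-e)/2$ in the second, where $e=\sqrt{\varepsilon_b^2-\nu_2}$. This coin contributes $e^2$ and $e^3$ to the two moment sums.

On every path, those sums are now $H\varepsilon_b^2$ and $O(H\delta^3)=o(1)$. Revealing more cannot decrease TV. Applying Lemma A.2 to any sequence of instances gives

$$\limsup\Delta_H\le2\Phi\Big(\frac{\sqrt\xi\arccos\sqrt\kappa}{1-b}\Big)-1.$$

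Let $b\downarrow0$ and $\eta\downarrow0$. Together with Section A.3, this proves (3). □

## C GEOMETRIC LAYERS, MIN-P AND SMALL NUCLEI

**The layered instance.** Fix $s>1$, put $x=\sqrt s/(1+\sqrt s)$, and choose integers $B\ge1$ and $L\ge0$. For $0\le j\le L$, let level $j$ of $p$ contain $n_j=\lceil B(ms)^j\rceil$ atoms of mass proportional to $m^{-j}$. Put $k_j=\lfloor xn_j\rfloor<n_j$.

Fix a labelled law $r$ with the masses obtained by splitting $k_j$ atoms of each level equally into $m$ children. For $1\le j\le L$, its level $j$ has $n_j-k_j+mk_{j-1}$ atoms. Its level zero is nonempty, and its level $L+1$ consists only of children. We have not yet chosen the quotient map.

**Lemma C.1 (Layer bound).** *If a rule's output $D(r)$ vanishes on level $L+1$, then $r$ is an $m$-refinement of $p$ under some map $\pi$ with*

$$\mathrm{TV}(D(p),\pi_\#D(r))\ge\tanh\frac{\log s}{4}-o(1).$$

*The error tends to zero as $B\to\infty$, uniformly in $L$ and $D$.*

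*Proof.* In each parent level, mark the $k_j$ atoms most likely under $D(p)$. Their union $A$ has $D(p)(A)\ge x-1/B$.

In level $j\ge1$ of $r$, assign the $mk_{j-1}$ atoms least likely under $D(r)$ as children of the marked parents in level $j-1$. Match all remaining atoms with unmarked parents of the same level. Atoms within a level are equal, so this map preserves mass. Taking an empty maximum to be zero,

$$\pi_\#D(r)(A)\le\max_{1\le j\le L}\frac{mk_{j-1}}{n_j-k_j+mk_{j-1}}\le\frac{x}{s(1-x)+x}+o(1)=1-x+o(1).$$

Finally, $2x-1=\tanh((\log s)/4)$. □

*Proof of Theorem 3.4.* Take $L=\lfloor K\rfloor$. Since $m^{-L-1}<\lambda$, every $(0,\lambda)$-admissible rule vanishes on level $L+1$. Letting $B\to\infty$ and then $s\to\infty$ proves $\Delta_1(0,\lambda,m)=1$.

Now let $\lambda=n^{-1/a}$. The lower bound is trivial for $a=1$. Otherwise choose $1<a'<a$ and $s=m^{a'-1}$. For fixed $B$, both alphabets have size $O((ms)^K)=O(n^{a'/a})$, which is at most $n$ for large $n$. Apply Lemma C.1, and then let $B\to\infty$ and $a'\uparrow a$.

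For the upper bound, fix $a'>a$. Restricting the distribution proportional to $r_i^{a'}$ to the Min-p set changes it by at most $n\lambda^{a'}=o(1)$ in TV. It therefore suffices to bound the unrestricted power rule, for which

$$Q_y\propto P_y\sum_{c:\,\pi(c)=y}(r_c/p_y)^{a'}.$$

Each sum lies in $[m^{1-a'},1]$. The log odds of any event thus change by at most $(a'-1)\log m$. Over an interval of length $t$, the logistic function increases by at most $\tanh(t/4)$. Let $a'\downarrow a$. □

*Proof of Proposition 3.5.* Put $J=\lfloor K\rfloor+1$ and choose $1<s<\rho^{-1/J}$. As $L\to\infty$, the parent mass in levels at most $L-J$ tends to $s^{-J}>\rho$. After splitting, this mass lies in levels at most $L-J+1$. Since $m^{-J}<\lambda$, level $L+1$ is forbidden for large $L$. Lemma C.1, with $B\to\infty$ and $s\uparrow\rho^{-1/J}$, gives

$$\Delta_1\ge\tanh\frac{\log(1/\rho)}{4J}.$$

This proves the lower bound.

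For the upper bound, use the scores of Section 4. Put $R=1+1/\kappa$ and take the selector $X/\mathbb EX$, where

$$X=R^{\min\{1,\,(f-q(f)+1)_+\}}-1.$$

It vanishes below $q(f)-1$, so its rule is admissible. Also $X=1/\kappa$ on $\{f\ge q(f)\}$, so $\mathbb EX\ge1$. For coupled scores, the exponents differ by at most $\delta$, which gives $|X-X'|\le(R^\delta-1)(X+1)$. The one-step gap is therefore at most

$$\frac{\mathbb E|X-X'|}{\mathbb EX}\le2(R^\delta-1).$$

Multiply by $K$, let $K\to\infty$, and then let $\eta\downarrow0$. □
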